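# Ratio 1/2 for Distributed Online Unconstrained Submodular Maximization Without Communication or Shared Randomness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $n$ nodes that choose their own membership in a set in order to maximize a time-varying, nonnegative submodular function. The functions are fixed in advance and have a known upper bound. The nodes act at the ticks of independent Poisson clocks that start together, and they observe only the current objective value. They send no messages and share no random bits. Clark, Alomair, Bushnell, and Poovendran obtained approximation ratio $1/3$ in this setting, with additive error $O(n\sqrt T)$ over horizon $T$. We obtain ratio $1/2$, with the larger but still sublinear error $O(nT^{34/35})$. No higher ratio is possible with an error that is polynomial in $n$ and polynomially sublinear in $T$, even under central control. Our algorithm extracts common randomness from the objective value itself. A second algorithm keeps the error $O(n\sqrt T)$ and attains ratio $(3-\sqrt5)/2>0.38$. Both algorithms use a constant number of registers per node and need neither $n$ nor $T$.**

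## I. Introduction

Deciding which sensors to activate, or which nodes should serve as caches, often amounts to maximizing a submodular function. When participation has a cost, the function is not monotone. In a large network it may also change over time, and a node may know nothing about it beyond the utility that the network currently achieves.

Clark, Alomair, Bushnell, and Poovendran [1] introduced a model of this situation. Their algorithm DUO uses no messages and constant storage. Their Theorem 1 states that it earns $1/3$ of the utility of the best fixed set, up to an additive $O(n\sqrt T)$. A central controller can earn $1/2$ [5], [7]. To our knowledge, $1/3$ has remained the best ratio for nodes that neither communicate nor share randomness.

The centralized bandit algorithm of [7] occasionally moves all the elements at once, toward the empty set or the full set, and measures marginal gains there. These joint probes must happen at unpredictable times, since otherwise the objective could differ between the probes and the remaining time. Isolated nodes have no evident way to agree on such times.

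In this paper, we show that the objective value can supply the agreement. Our approach rests on two observations. First, if no node has a noticeable influence on the objective, a uniformly random set is already nearly $1/2$-optimal. Second, if some node does have influence, its private randomness appears in the value that every node observes, and it can be amplified into a common probing schedule. A node leaves the uniform strategy only after it has detected its own influence. It therefore never has to decide whether a fluctuation was caused by another node or by the environment.

Theorem 1 gives ratio $1/2$ with error $O(nT^{34/35})$, and Proposition 2 shows that this ratio is optimal for polynomial convergence time. The convergence is much slower than that of DUO. Theorem 2 improves the ratio to $(3-\sqrt5)/2$ with the same order of error as DUO. We treat only the unconstrained problem of [1].

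Section II discusses earlier work, and Section III defines the model. Sections IV and V give the two algorithms. Section VI compares them with earlier algorithms, and Section VII concludes. All proofs are in the appendix.

## II. Related Work

Feige, Mirrokni, and Vondrák [2] introduced smooth local search for unconstrained submodular maximization. They also proved that any constant ratio above $1/2$ requires exponentially many value queries. The double greedy algorithm of Buchbinder, Feldman, Naor, and Schwartz [3] attains $1/2$. Our Lemma 1 adapts its continuous form, in which all coordinates move together [3], [4]. Section V follows the smooth local search of [2] with a tuned bias. We claim no novelty for the resulting offline constant, only for the distributed online guarantee.

In the centralized online setting, Roughgarden and Wang [5] obtained ratio $1/2$ with error $O(n\sqrt T)$ under full information. Harvey, Liaw, and Soma [6] improved the dependence on $n$. Niazadeh et al. [7] obtained ratio $1/2$ with error $O(nT^{2/3})$ under bandit feedback. These algorithms use synchronous rounds and a single source of randomness. The distributed algorithms of [8], [9], [10] concern monotone objectives and use messages.

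The idea of creating correlation from observed signals goes back at least to work on repeated games [11]. In payoff-based learning, a common random signal has also been supplied as an assumption [12]. The closest results in spirit are on adversarial multiplayer bandits without collision information or shared randomness [13], [14]. In particular, Gan [14] exploits the fact that an adversary who blocks signaling also gives up regret, and our first observation is of the same kind. Those works use labeled players, synchronous rounds, and collisions that force the reward to zero. Our nodes are anonymous and asynchronous, and a node's effect on the objective has unknown size and sign.

## III. Network Model and Background

This section states what the nodes can do and collects the standard facts that we use.

### A. Network Model

The set of nodes is $V$, with $|V|=n$, and $S_t\subseteq V$ is the selected set at time $t$. The initial set is arbitrary. The objectives $f_t:2^V\to[0,1]$ are submodular, measurable in $t$, and fixed in advance. They may be chosen with knowledge of the algorithm. A known bound $K$ in place of $1$ multiplies all error terms by $K$.

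The nodes have independent rate-one Poisson clocks, all started at time $0$. At each of its ticks, a node sets its membership and then takes one reading $y\in[0,1]$. The reading has mean $f_t(S_t)$, and its noise is drawn independently from a law that depends only on $(t,S_t)$. Exact readings, which [1] provides at all times, are a special case.

The nodes have private randomness only. They have no identifiers, exchange no messages, and know neither $n$ nor $T$. They can measure time only by counting their own ticks. As in [1], storage is counted in registers, each holding a counter or a real number. Constants in $O(\cdot)$ are absolute.

### B. Background on Multilinear Extensions and Online Gradient Ascent

Let $g:2^V\to[0,1]$ be submodular, and write $\Delta_i g(S)=g(S\cup\{i\})-g(S\setminus\{i\})$. The multilinear extension of $g$ is $G(u)=\mathbf E\,g(R)$, where $R$ contains each $i$ independently with probability $u_i$.

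The function $G$ is affine in each coordinate and concave along nonnegative directions. The derivative $\partial_iG(u)=\mathbf E\,\Delta_i g(R)$ lies in $[-1,1]$, does not depend on $u_i$, and is nonincreasing in $u$. Moreover,

$$\mathbf E\big[g(R)(\mathbf 1_{i\in R}-u_i)\big]=u_i(1-u_i)\,\partial_iG(u).\tag{1}$$

The multilinear extension dominates the Lovász extension. Applying this fact separately on a set $C$ and on its complement gives the threshold bound of [15]: for independent $U,U'$ uniform on $[0,1]$,

$$G(u)\ge \mathbf E\,g\big(\{i\in C:u_i>U\}\cup\{i\notin C:u_i>U'\}\big).\tag{2}$$

*Proposition 1 ([16]):* Let $I\subseteq[0,1]$ be a closed interval, let $z_1\in I$, and let $z_{k+1}$ be the projection of $z_k+\eta_kh_k$ onto $I$. If the steps $\eta_k>0$ are nonincreasing, then for all $c\in I$ and $a\le b$,

$$\sum_{k=a}^b(c-z_k)h_k\le\frac1{2\eta_b}+\frac12\sum_{k=a}^b\eta_kh_k^2 .$$

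## IV. Proposed Online Algorithm with the Optimal Ratio

In this section, we describe the algorithm **Implicitly-Coordinated-Optimization (ICO)** and then analyze it.

Each node $i$ holds a number $z_i$ and is either *awake* or *asleep*. Given the set $A$ of awake nodes, define a point $x$ and two paths $x^\pm(s)$, $s\in[0,1]$, as follows.

| | $x_i$ | $x_i^-(s)$ | $x_i^+(s)$ |
|---|---|---|---|
| $i\in A$ | $z_i$ | $sz_i$ | $1-s(1-z_i)$ |
| $i\notin A$ | $1/2$ | $0$ | $1$ |

Each node can compute its own coordinate of these points. Put $\beta_i^-=1-z_i$ and $\beta_i^+=z_i$. For $i\in A$, define

$$h_i(G,A,z)=\sum_{\pm}\beta_i^\pm\int_0^1\partial_iG(x^\pm(s))\,ds\in[-1,1].$$

For $C\subseteq V$, let $\Phi_C(g)=\frac12g(C)+\frac14\big(g(\emptyset)+g(V)\big)$.

*Lemma 1:* Let $c_i=3/4$ for $i\in C$ and $c_i=1/4$ otherwise. For every $A\subseteq V$ and $z\in[0,1]^V$,

$$G(x)+\sum_{i\in A}(c_i-z_i)\,h_i(G,A,z)+\frac14\sum_{i\notin A}|\partial_iG(x)|\ \ge\ \Phi_C(g).$$

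Lemma 1 assigns a task to each kind of node. An awake node should run gradient ascent on $[1/4,3/4]$ with gradient $h_i$. A sleeping node should wake up when its partial derivative is noticeable. Estimating $h_i$ requires all nodes to visit a point $x^\pm(s)$ together, and we call such a visit a *probe*.

Each node divides its ticks into *epochs* with parameters $N=2,4,8,\dots$. An epoch has $N^3$ *windows*, a window has $N$ *frames*, a frame has $N$ *slots*, and a slot has $L=N^{30}$ ticks. An epoch thus has $N^{35}$ ticks. Let $\Lambda=N^{18}$.

The subroutine Play$(u)$ occupies one slot. At each tick the node draws $X\sim\text{Bernoulli}(u)$, joins the set if $X=1$, leaves it otherwise, and takes a reading $y$. The subroutine returns

$$\hat v=\frac1L\sum y,\qquad \hat w=\frac1L\sum y\,(X-u).$$

The sums run over the *core* ticks, which are all ticks of the slot except the first $3\Lambda$ and the last $3\Lambda$.

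Probes are triggered by a phase on the circle $\mathbb R/\mathbb Z$. The arc $J=[0,2N^{-2})$ is divided into $2N^2$ *cells* of length $N^{-4}$. The cells are labeled in a fixed order by the triples $(l,s,\pm)$ with $l\in\{1,\dots,N\}$ and $s\in\{1/N,2/N,\dots,1\}$.

**Algorithm 1 (ICO):** Rule followed by node $i$

```
for N = 2, 4, 8, ...                                     (epochs)
  z ← 1/2
  repeat N³ times                                        (windows)
    fall asleep;  Y ← 0;  ĥ ← 0
    for m = 1, ..., N                                    (frames)
      draw ρ uniform on [1/4, 3/4] and θ uniform on [1/N, 2/N]
      phase ← N³(N³ + m)·Y mod 1;  d ← 0
      for l = 1, ..., N                                  (slots)
        if phase lies in a cell (l, s, ±) for some s and sign ±
          u ← x_i^±(s);  (v̂, ŵ) ← Play(u)                (probe)
          if awake:  ĥ ← β_i^± · ŵ / (u(1 − u))
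        else
          u ← z if awake, ρ if asleep;  (v̂, ŵ) ← Play(u)
          if asleep:  d ← d + ŵ / (N·u(1 − u))
        Y ← Y + v̂/N
      if asleep and |d| > θ:  wake up
    z ← projection of z + ĥ/N onto [1/4, 3/4]
```

Until some node wakes, the environment may control the phase. It may even cause the nodes to disagree, but this affects at most two slots per frame. Once a node wakes, its private number $\rho$ has entered every node's copy of $Y$, and it randomizes the phases for the rest of the window.

The analysis has three steps. We first replace the asynchronous system by one in which the nodes move together. We then bound the utility of a window. Finally, we show that $\hat h$ is nearly unbiased after scaling.

Fix an epoch with $N\ge\max\{n,64\}$, preceded by $t_0$ ticks, and put $t_k=t_0+kL$. Slot $k$ of a node consists of its ticks *numbered* in $(t_{k-1},t_k]$. Let $G_k$ be the multilinear extension of the average of $f_t$ over the *time* interval $(t_{k-1},t_k]$. Let $u_k$ be the vector of probabilities that the nodes use in their slot $k$.

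Inside a window, we index slots by the frame $m$ and the position $l$. We write $\bar G_m=\frac1N\sum_lG_{m,l}$, and $\bar g_m$ for the corresponding set function. For a sleeping node $i$, define

$$v_m=\frac1N\sum_lG_{m,l}(u_{m,l}),\qquad d_{i,m}=\frac1N\sum_{l\text{ not probed by }i}\partial_iG_{m,l}(u_{m,l}).$$

Given the history before frame $m$, the value $v_m$ is affine in $\rho_{i,m}$ with slope $d_{i,m}$.

*Definition 1:* In a *lockstep run*, all nodes execute the slots of the epoch simultaneously, subject to three rules.

1. Play returns to node $i$ numbers within $\xi=9N^{-12}$ of $G_k(u_k)$ and of $u_{k,i}(1-u_{k,i})\partial_iG_k(u_k)$. The errors are otherwise arbitrary.
2. The variables $\rho,\theta$ of each frame are independent of one another and of everything that precedes the frame.
3. The wake-up test uses the exact slope $d_{i,m}$ in place of its estimate.

*Lemma 2:* There is a lockstep run such that, for every set $\mathcal K$ of slots of the epoch, the sets chosen by ICO satisfy

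$$\mathbf E\sum_{k\in\mathcal K}\int_{t_{k-1}}^{t_k}f_t(S_t)\,dt+O(nN^{34})\ \ge\ L\sum_{k\in\mathcal K}\mathbf E\,G_k(u_k),$$

where the vectors $u_k$ on the right are those of the lockstep run.

It therefore suffices to study lockstep runs. Fix a window and condition on the history before it, so that $z$ is fixed. Let $A_m$ be the set of nodes that are awake during frame $m$. Let $\hat h_i$ be the final value of node $i$'s register $\hat h$, and put

$$H_i=\sum_{m:\,i\in A_m}h_i(\bar G_m,A_m,z).$$

*Lemma 3:* In every window of a lockstep run, with $c$ as in Lemma 1,

$$\mathbf E\sum_{m=1}^Nv_m+\sum_{i\in V}(c_i-z_i)\,\mathbf EH_i+O(n)\ \ge\ \sum_{m=1}^N\Phi_C(\bar g_m).$$

To estimate $H_i$, the nodes must sample the frames evenly. The next lemma shows that a single random number makes the phases nearly uniform and controls their pairwise correlations.

*Lemma 4:* Let $\Theta$ be uniform on a real interval of length $\ell$, and put $\mu=1+1/\ell$. For distinct integers $a,b\in(N^3,N^3+N]$ and arcs $I,I'\subseteq\mathbb R/\mathbb Z$,

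$$\big|\Pr(a\Theta\in I)-|I|\big|\le\mu N^{-3}|I|,\qquad \Pr(a\Theta\in I,\ b\Theta\in I')\le\mu|I|\,\big(|I'|+N^{-2}\big).$$

A probe changes later readings, and hence later phases. Probes are rare enough that Lemma 4 controls this feedback, which gives the main step of the analysis.

*Lemma 5:* In every window of a lockstep run, every node $i$ satisfies

$$\big|N^2\,\mathbf E\hat h_i-\mathbf EH_i\big|=O(1),\qquad \mathbf E\hat h_i^2=O(1/N).$$

Combining these lemmas with Proposition 1 yields our main result.

*Theorem 1:* In the model of Section III-A, for all $T\ge1$, $T_1\in[0,T]$, and $C\subseteq V$, the sets chosen by ICO satisfy

$$\mathbf E\int_{T_1}^Tf_t(S_t)\,dt+O(nT^{34/35})\ \ge\ \int_{T_1}^T\Big(\frac12f_t(C)+\frac14f_t(\emptyset)+\frac14f_t(V)\Big)dt .$$

Taking $T_1=0$ gives ratio $1/2$ against the best fixed set. Since the bound holds on every interval, ICO also attains ratio $1/2$ against a comparison set that changes $k$ times, with error $O((k+1)nT^{34/35})$. The following consequence of [2] shows that the ratio is optimal.

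*Proposition 2:* Fix $\epsilon,a,\alpha>0$. No algorithm that learns about the objective only through readings at the ticks guarantees ratio $1/2+\epsilon$ with error $O(n^aT^{1-\alpha})$. This holds even with central control, exact readings, and an objective that is constant in time.

## V. Proposed Online Algorithm with Square-Root Error

In this section, we improve the ratio of DUO without slowing its convergence. Let

$$p=\frac{\sqrt5-1}2,\qquad q=1-p=p^2=\frac{3-\sqrt5}2 .$$

The algorithm **Biased-Gradient-Optimization (BGO)** runs gradient ascent on $[q,p]$ at each node and uses no probes.

**Algorithm 2 (BGO):** Rule followed by node $i$

```
x ← 1/2
at the j-th tick
  draw X ~ Bernoulli(x);  join the set if X = 1, leave it otherwise
  take a reading y
  x ← projection of x + y(X − x) / (√j · x(1 − x)) onto [q, p]
```

Under BGO the set $S_t$ does not have a product distribution, because each node reacts to the others' current choices. We therefore need a local optimality inequality that tolerates small dependent perturbations. Let $\kappa=p/(2(p-q))$.

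*Lemma 6:* Fix $x\in[q,p]^V$, $\delta\in[0,1/4]$, and $C\subseteq V$. Let $c_i=p$ for $i\in C$ and $c_i=q$ otherwise. Let $U_i$, $i\in V$, be independent and uniform on $[0,1]$, and put $S^\pm=\{i:U_i\le x_i\pm\delta\}$. For any random set $S$ with $S^-\subseteq S\subseteq S^+$, and any random $x'\in[q,p]^V$ with $\|x'-x\|_\infty\le\delta$,

$$\mathbf E\Big[g(S)+\kappa\sum_i(c_i-x_i')\Delta_ig(S)\Big]\ \ge\ q\,g(C)-O(\delta).$$

The error in Lemma 6 does not grow with $n$, which leads to the following bound.

*Theorem 2:* In the model of Section III-A, for all $T\ge0$ and $C\subseteq V$, the sets chosen by BGO satisfy

$$\mathbf E\int_0^Tf_t(S_t)\,dt+O(n\sqrt T)\ \ge\ \frac{3-\sqrt5}2\int_0^Tf_t(C)\,dt .$$

## VI. Performance Evaluation and Comparison

Table I compares the guarantees for unconstrained maximization when only the value of the selected set is observed.

**TABLE I: Guarantees Under Bandit Feedback**

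| Criterion | Centralized [7] | DUO [1] | **BGO** | **ICO** |
|---|---|---|---|---|
| Ratio | $1/2$ | $1/3$ | $0.3819\ldots$ | $1/2$ |
| Additive error | $O(nT^{2/3})$ | $O(n\sqrt T)$ | $O(n\sqrt T)$ | $O(nT^{34/35})$ |
| Messages | central control | none | none | none |
| Common random source | yes | no | no | no |
| Timing | global rounds | Poisson | Poisson | Poisson |
| Storage per node | not applicable | $O(1)$ | $O(1)$ | $O(1)$ |

BGO improves on DUO in the ratio and matches it in every other row. ICO matches the centralized ratio, but our bound needs time of order $(n/\epsilon)^{35}$ to reach average error $\epsilon$. It therefore settles which ratio is attainable and does not provide a practical protocol. Thirty of the thirty-five powers of $N$ are spent on simulating one slot with drifting clocks and noisy readings. We have not optimized the exponent or run experiments.

## VII. Conclusions and Open Problem

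For bounded objectives that are fixed in advance, anonymous nodes with Poisson clocks and constant storage can attain the optimal ratio $1/2$ in polynomial time, without messages or shared randomness. With error $O(n\sqrt T)$, they can attain $(3-\sqrt5)/2$.

It remains open whether one algorithm in this model can attain ratio $1/2$ with error $\mathrm{poly}(n)\sqrt T$.

## Appendix

***Proof of Lemma 1:*** For $i\in A$, put

$$a_i=\int_0^1\partial_iG(x^-(s))\,ds,\qquad b_i=-\int_0^1\partial_iG(x^+(s))\,ds .$$

Then $h_i=(1-z_i)a_i-z_ib_i$. Since $x^-(s)\le x^+(s)$, we have $a_i+b_i\ge0$.

Let $o=\mathbf 1_C$, and let $(z,w)$ denote the vector equal to $z$ on $A$ and to $w$ elsewhere. Integrating along the two paths gives

$$G(z,\mathbf 0)=g(\emptyset)+\sum_{i\in A}z_ia_i,\qquad G(z,\mathbf 1)=g(V)+\sum_{i\in A}(1-z_i)b_i .$$

The point $(1-s)o+s(z,o)$ lies between $x^-(s)$ and $x^+(s)$. Integrating along this third path and using the monotonicity of $\partial_iG$ gives

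$$G(z,o)\ge g(C)-\sum_{i\in A\cap C}(1-z_i)a_i-\sum_{i\in A\setminus C}z_ib_i .$$

Hence

$$2G(z,o)+G(z,\mathbf 0)+G(z,\mathbf 1)\ge4\Phi_C(g)-\sum_{i\in A}r_i,\tag{3}$$

where $r_i=(2-3z_i)a_i-(1-z_i)b_i$ for $i\in C$, and $r_i=(3z_i-1)b_i-z_ia_i$ for $i\notin C$. In both cases, comparing the coefficients of $a_i$ and $b_i$ shows that

$$r_i=4(c_i-z_i)h_i-(1-2z_i)^2(a_i+b_i)\le4(c_i-z_i)h_i .\tag{4}$$

Let $y^+$ be the midpoint of $(z,o)$ and $(z,\mathbf 1)$, and let $y^-$ be the midpoint of $(z,o)$ and $(z,\mathbf 0)$. We obtain $y^+$ from $x$ by raising the coordinates in $C\setminus A$ by $1/2$. We obtain $y^-$ by lowering the other coordinates outside $A$ by $1/2$. Concavity along nonnegative directions gives

$$4G(x)+\sum_{i\notin A}|\partial_iG(x)|\ge2G(y^+)+2G(y^-)\ge2G(z,o)+G(z,\mathbf 0)+G(z,\mathbf 1).$$

Together with (3) and (4), this proves the lemma. ∎

***Proof of Lemma 2:*** *Construction.* Attach to each tick an independent uniform mark, so that a node playing $u$ joins exactly when the mark is at most $u$. Attach independent randomness for the reading as well. The lockstep run uses these variables and the same $\rho,\theta$ as ICO.

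For $t\in(t_{k-1},t_k]$, let $U_j(t)$ be the mark of node $j$'s last tick in $(t_{k-1},t]$. If there is no such tick, use a fresh mark drawn at time $t_{k-1}$. Put $S_t'=\{j:U_j(t)\le u_{k,j}\}$.

In the lockstep run, node $i$ computes $\hat v,\hat w$ from readings of $S'_t$. It uses those core ticks of its slot $k$ that occur in the time interval $(t_{k-1},t_k]$. Any estimate whose error exceeds $\xi$ is replaced by the exact value. This defines a lockstep run. The vector $u_k$ is independent of the ticks and marks of that interval, so

$$\mathbf E\int_{t_{k-1}}^{t_k}f_t(S'_t)\,dt=L\,\mathbf E\,G_k(u_k).\tag{5}$$

We now exclude three events.

*Clocks.* The epoch ends by time $2N^{35}$. By Kolmogorov's inequality, except with probability $2nN^{35}/\Lambda^2=2n/N$, every node's tick count is within $\Lambda$ of $t$ at all times $t\le2N^{35}$.

*Estimates.* Fix $i$ and $k$, and condition on $u_k$. Let $Z$ be the sum of $y$, or of $y(X-u_{k,i})$, over *all* ticks of $i$ in $(t_{k-1},t_k]$, with readings taken from $S'_t$. By (1), $\mathbf EZ/L$ is the exact value of the quantity being estimated.

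Condition also on the tick times $\tau_a$ of node $i$. Its own membership bits at these ticks are independent. The bits of the other nodes are independent stationary processes, each constant or with correlation $e^{-|t-t'|}$. Expanding in the orthonormal product basis shows that the summands at $\tau_a$ and $\tau_b$ have covariance at most $e^{-|\tau_a-\tau_b|}$. The expected conditional variance of $Z$ is therefore at most $3L$.

The conditional mean of $Z$ is a Poisson sum of a function bounded by $1$, so its variance is at most $L$. Thus $\operatorname{Var}Z\le4L$. By Chebyshev's inequality, except with probability $2nN^5\cdot4L/\Lambda^2=8n/N$, all these sums are within $\Lambda$ of their means.

*Thresholds.* The threshold $\theta_{i,m}$ is independent of $d_{i,m}$ and has density $N$. Except with probability $nN^4\cdot12N\xi=O(n/N)$, every threshold of a sleeping node is more than $6\xi$ away from $|d_{i,m}|$.

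*Agreement.* Suppose that none of these events occurs. The core ticks of slot $k$ then fall in $(t_{k-1}+2\Lambda,t_k-2\Lambda]$. The whole interval $(t_{k-1},t_k]$ contains at most $8\Lambda$ further ticks of the same node. Each estimate thus has error at most $9\Lambda/L=\xi$, and none is replaced. The estimated slope has error at most $16\xi/3$, so it gives the same wake-up decision as the exact slope.

At every time in $(t_{k-1}+2\Lambda,t_k-\Lambda]$, the last tick of each node belongs to its slot $k$ and occurred after time $t_{k-1}$. By induction on $k$, ICO and the lockstep run have the same vectors $u_k$, the same sets at these times, and the same estimates.

The remaining times have total length $3\Lambda N^5$. The excluded events cost at most $N^{35}\cdot O(n/N)$. The lemma now follows from (5). ∎

***Proof of Lemma 3:*** Define the exact phase of frame $m$ by

$$\phi_m=N^3(N^3+m)\sum_{m'<m}v_{m'}\pmod 1 .$$

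At the start of the frame, each node's $Y$ is within $N\xi$ of the sum. Its phase is therefore within

$$\zeta=2N^7\xi=18N^{-5}\tag{6}$$

of $\phi_m$. Since $2\zeta<N^{-4}$, the nodes' phases occupy at most two cells. Hence at most two slots of the frame contain a probe by any node.

Let $\bar u$ have coordinates $z_i$ on $A_m$ and $\rho_{i,m}$ elsewhere. Then $|v_m-\bar G_m(\bar u)|\le2/N$, and $|d_{i,m}-\partial_i\bar G_m(\bar u)|\le4/N$ for $i\notin A_m$.

Let $x^{(m)}$ be the point $x$ associated with $A_m$, and let $\mathbf E_m,\Pr_m$ denote conditioning on the history before frame $m$. The coordinates of $\bar u$ are conditionally independent with mean $x^{(m)}$. By multilinearity,

$$\mathbf E_mv_m\ge\bar G_m(x^{(m)})-2/N .$$

A node that does not wake has $|d_{i,m}|\le2/N$, and $|d_{i,m}|\le1$ always. For $i\notin A_m$, it follows that

$$|\partial_i\bar G_m(x^{(m)})|\le\frac4N+\mathbf E_m|d_{i,m}|\le\frac6N+\Pr{}_m(i\text{ wakes at the end of frame }m).$$

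A node wakes at most once per window. The expected sum of the left side over the frames in which $i$ sleeps is therefore at most $7$. Applying Lemma 1 to each $\bar g_m$ and summing completes the proof. ∎

***Proof of Lemma 4:*** If a variable is uniform on an interval of length $\ell'$, its density modulo $1$ is within $1/\ell'$ of $1$. Taking $\ell'=a\ell$ proves the first claim.

For the second claim, $\Theta$ modulo $1$ has density at most $\mu$. It thus suffices to prove the bound without the factor $\mu$ when $\Theta$ is uniform on the circle. Given $a\Theta$, the point $b\Theta$ is then uniform on $P=a/\gcd(a,b)$ equally spaced points. We have $P\ge N^2$, because $\gcd(a,b)\le|a-b|<N$. At most $P|I'|+1$ of these points lie in $I'$. ∎

***Proof of Lemma 5:*** If no node wakes, then $\hat h_i=H_i=0$. We partition the complementary event into pieces and prove both estimates on each piece.

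*Step 1: The pieces.* Fix a frame $r$ and a node $j$. Freeze the history before frame $r$, together with all variables $\rho,\theta$ of frames $r,\dots,N$ except $\rho_{j,r}$. Let $E_{r,j}$ be the event that $A_r=\emptyset$ and $j$ wakes at the end of frame $r$. Since $d_{j,r}$ does not depend on $\rho_{j,r}$, the frozen data determine this event. Also, $\sum_{r,j}\Pr(E_{r,j})\le n$.

On $E_{r,j}$, the slope of each other node is affine in $\rho_{j,r}$. Its wake-up decision changes at most twice as $\rho_{j,r}$ varies. Thus $[1/4,3/4]$ splits into at most $2n$ intervals, on each of which $A_{r+1}$ is constant. Fix an ordering of $V$ for the analysis, and keep the intervals on which $j$ is the first element of $A_{r+1}$.

A *piece* consists of $r$, $j$, the frozen data, and one kept interval $I$. The pieces partition the event that some node wakes. Conditional on a piece, $\rho_{j,r}$ is uniform on $I$. Since $|d_{j,r}|>1/N$, the variable $\Theta=N^3v_r$ is uniform on an interval of length $\ell\ge N^2|I|$.

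Given the frozen data, the interval $I$ has probability $2|I|$. It therefore contributes at most $2N^{-2}$ to the expectation of $1/\ell$. With $\mu=1+1/\ell$,

$$\mathbf E[\mu;\ \text{some node wakes}]\le1+n\cdot2n\cdot2N^{-2}\le5 .\tag{7}$$

Until the last sentence of the proof, we condition on a piece.

*Step 2: Scenarios.* A *scenario* prescribes the probes after frame $r$. In scenario $0$ there are none. In scenario $(m,e)$, where $m>r$ and $e$ is a cell, all nodes perform probe $e$ in frame $m$, and there is no other probe after frame $r$. There are $M=2N^2(N-r)$ scenarios of the second kind.

The wake-up tests use exact slopes. Hence the piece and the scenario $\sigma$ determine all awake sets and all values $v_{m'}$ with $m'\ne r$. The exact phases under $\sigma$ consequently have the form

$$\phi^\sigma_{m'}=(N^3+m')\Theta+\alpha^\sigma_{m'}\pmod 1,\qquad m'>r,$$

with constants $\alpha^\sigma_{m'}$. Lemma 4 applies to them. Scenarios $0$ and $(m,e)$ have the same phases and the same awake sets up to and including frame $m$.

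*Step 3: Probabilities of the scenarios.* Let $J^*$ be $J$ enlarged by $\zeta$ at both ends. Let $e^\circ$ be the interior of $e$ shortened by $\zeta$ at both ends. By (6),

$$|J^*|=2N^{-2}(1+18N^{-3}),\qquad |e^\circ|=N^{-4}(1-36/N).$$

Define the events

$$\mathcal D=\{\phi^0_m\in J^*\text{ for some }m>r\},$$

$$\mathcal D_{m,e}=\{\phi^{(m,e)}_m\in e^\circ,\ \text{and }\phi^{(m,e)}_{m'}\notin J^*\text{ for all }m'>r,\ m'\ne m\}.$$

By (6) and induction on the frames, the run follows scenario $0$ outside $\mathcal D$ and follows scenario $(m,e)$ on $\mathcal D_{m,e}$. This holds whatever the estimation errors are. In particular, the events $\mathcal D_{m,e}$ are disjoint subsets of $\mathcal D$.

Lemma 4 and union bounds give

$$\Pr(\mathcal D)\le(N-r)|J^*|(1+\mu N^{-3})\le M\big(N^{-4}+O(\mu N^{-5})\big),$$

$$|e^\circ|\big(1-\mu N^{-3}-N\mu(|J^*|+N^{-2})\big)\le\Pr(\mathcal D_{m,e})\le|e^\circ|(1+\mu N^{-3}).$$

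Since $M\le2N^3$, we conclude that

$$\Pr(\mathcal D_{m,e})=N^{-4}+O(\mu N^{-5}),\quad \Pr(\mathcal D)=O(\mu/N),\quad \Pr\Big(\mathcal D\setminus\bigcup_{m,e}\mathcal D_{m,e}\Big)=O(\mu N^{-2}).\tag{8}$$

*Step 4: The estimator.* An awake node has $u(1-u)\ge1/(16N)$ in every probe. Its estimate of a partial derivative thus has error at most $16N\xi\le1/N$, and so $|\hat h_i|\le2$.

No node is awake in frames $1,\dots,r$, so $\hat h_i=0$ outside $\mathcal D$. By (8), $\mathbf E\hat h_i^2=O(\mu/N)$.

Let $A_m^0$ and $H_i^0$ be the values of $A_m$ and $H_i$ in scenario $0$. On $\mathcal D_{m,e}$ with $e=(l,s,\pm)$, we have $\hat h_i=0$ if $i\notin A^0_m$. Otherwise,

$$\hat h_i=\beta_i^\pm\,\partial_iG_{m,l}(x^\pm(s))+O(1/N),\tag{9}$$

where the paths are those of $A_m^0$.

The functions $s\mapsto\partial_i\bar G_m(x^\pm(s))$ are monotone and lie in $[-1,1]$. Their averages over $s\in\{1/N,\dots,1\}$ are therefore within $2/N$ of their integrals. Summing (9) over all cells gives $N^2\big(h_i(\bar G_m,A_m^0,z)+O(1/N)\big)$. Summing over $m$ and using (8), we obtain

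$$\mathbf E\hat h_i=N^{-2}H_i^0+O(\mu N^{-2}).$$

Finally, $H_i=H_i^0$ outside $\mathcal D$, and both are at most $N$ in absolute value. By (8), $|\mathbf EH_i-H_i^0|=O(\mu)$. Averaging over the pieces and applying (7) proves both claims. ∎

***Proof of Theorem 1:*** Consider an epoch with $N\ge\max\{n,64\}$ and the lockstep run of Lemma 2. Take any range of consecutive windows, of which there are at most $N^3$. Proposition 1 with $\eta=1/N$ and the second bound of Lemma 5 give, for each node $i$,

$$\sum_{\text{windows}}\mathbf E\big[(c_i-z_i)\hat h_i\big]\le\frac N2+\frac1{2N}\cdot N^3\cdot O(1/N)=O(N).$$

The value $z_i$ is determined before each window begins. The first bound of Lemma 5 therefore gives

$$\sum_{\text{windows}}\mathbf E\big[(c_i-z_i)H_i\big]\le O(N^3).$$

By Lemma 3, summing over all frames in the range,

$$\mathbf E\sum_mv_m+O(nN^3)\ge\sum_m\Phi_C(\bar g_m).$$

We multiply by the frame length $NL=N^{31}$ and apply Lemma 2. Over the time interval of these windows, the expected utility of ICO is at least $\int\Phi_C(f_t)\,dt-O(nN^{34})$.

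The interval $[T_1,T]$ meets the epoch in such a range of windows and at most two fragments, each of length at most $N^{32}$. The epoch thus contributes error $O(nN^{34})$. The same bound is trivial when $N<\max\{n,64\}$, since the epoch has length $N^{35}$ and $\Phi_C\le1$.

Every epoch that begins by time $T$ has $N\le2T^{1/35}$. Summing over these powers of two gives $O(nT^{34/35})$. ∎

***Proof of Proposition 2:*** We use the following result of [2]. For each $\epsilon'>0$ and arbitrarily large $n$, there is a nonnegative submodular function on $n$ elements with this property: any randomized algorithm that finds a set of expected value at least $1/2+\epsilon'$ times the optimum, on every relabeling of the function, needs exponentially many value queries. Take $\epsilon'=\epsilon/2$, and scale the optimum to $1$.

Suppose that the claimed algorithm exists. Choose $T$ polynomial in $n$ so that its error is at most $\epsilon T/4$. Simulate it with $f_t$ equal to the given function, and output $S_t$ at a uniformly random time in $[0,T]$. Each tick costs one query.

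Abort the simulation if there are more than $4nT/\epsilon$ ticks. By Markov's inequality, this happens with probability at most $\epsilon/4$. We obtain expected value at least $1/2+\epsilon/2$ with polynomially many queries, a contradiction. ∎

***Proof of Lemma 6:*** For any set $R$, submodularity gives

$$\sum_{i\in R}\max\{\Delta_ig(R),0\}\le1,\qquad\sum_{i\notin R}\max\{-\Delta_ig(R),0\}\le1 .$$

Indeed, remove or add all the elements whose summands are positive. The variable $\Delta_ig(S^\pm)$ is independent of $U_i$, and $x_i\pm\delta\in[1/8,7/8]$. Hence

$$\sum_i\mathbf E|\Delta_ig(S^\pm)|\le16 .\tag{10}$$

Submodularity also gives $\Delta_ig(S^+)\le\Delta_ig(S)\le\Delta_ig(S^-)$ and

$$g(S)\ge g(S^\pm)-\sum_{i\in S^+\setminus S^-}|\Delta_ig(S^\mp)| .$$

By (10) and independence, the last sum has expectation at most $32\delta$.

The coefficient $c_i-x_i'$ is nonnegative on $C$ and nonpositive elsewhere. We may therefore replace $\Delta_ig(S)$ by $\Delta_ig(S^+)$ on $C$, and by $\Delta_ig(S^-)$ elsewhere, without increasing the expression in the lemma. Replacing $x'$ by $x$ then costs $O(\delta)$, by (10). The expectation in the lemma is thus at least $\Psi(x)-O(\delta)$, where

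$$\Psi(x)=\frac{G(x+\delta\mathbf 1)+G(x-\delta\mathbf 1)}2+\kappa\sum_{i\in C}(p-x_i)\partial_iG(x+\delta\mathbf 1)+\kappa\sum_{i\notin C}(q-x_i)\partial_iG(x-\delta\mathbf 1).$$

The function $\Psi$ is affine in each coordinate, so it suffices to bound it for $x\in\{q,p\}^V$. Split $C$ into $C_q,C_p$, and its complement into $B_q,B_p$, according to the value of $x_i$.

Obtain $y$ from $x+\delta\mathbf 1$ by raising the coordinates in $C_q$ to $1$. Obtain $y'$ from $x-\delta\mathbf 1$ by lowering the coordinates in $B_p$ to $0$. Each changed coordinate moves by $p-\delta$. Since $2\kappa(p-q)=p$, concavity and (10) give

$$2\Psi(x)\ge G(y)+G(y')-O(\delta).$$

Applying (2) and dropping nonnegative terms yields

$$G(y)\ge pq\,g(C)+p(p-q)\,g(C\cup B_p)+q^2g(C_q)-O(\delta),$$

$$G(y')\ge pq\,g(C)+p(p-q)\,g(C_p)+q^2g(C\cup B_q)-O(\delta).$$

We have $p(p-q)=q^2$. Submodularity and nonnegativity give $g(C_q)+g(C_p)\ge g(C)$ and $g(C\cup B_p)+g(C\cup B_q)\ge g(C)$. Therefore

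$$2\Psi(x)\ge(2pq+2q^2)g(C)-O(\delta)=2q\,g(C)-O(\delta).\qquad∎$$

***Proof of Theorem 2:*** The claim is trivial for $T\le n^2$, so assume $T>n^2$. Let $c$ be as in Lemma 6, and let $x(t)$ be the vector of the nodes' registers at time $t$.

The estimate $y(X-x)/(x(1-x))$ has absolute value at most $1/q<3$. At a tick of node $i$ at time $t$, its conditional mean is $\Delta_if_t(S_{t^-})$. Apply Proposition 1 to the ticks of each node in $(n^2,T]$ and take expectations. Since the clocks have rate one,

$$\mathbf E\int_{n^2}^T\sum_i(c_i-x_i(t))\Delta_if_t(S_t)\,dt\le O(n\sqrt T).\tag{11}$$

Fix $t\ge n^2$. Let $\mathcal G$ be the event that every node has at least $t/4$ ticks in $[0,t/2]$ and at least one tick in $(t/2,t]$. Chebyshev's inequality gives $\Pr(\mathcal G^c)=O(n/t)$.

On $\mathcal G$, let $s$ be the earliest of the nodes' most recent ticks. Let $Z$ be the largest number of ticks of a single node in $[s,t]$. If $Z>k\ge1$, then for some ordered pair of nodes, the last $k$ ticks of their combined clock all belong to the first node. Thus $\Pr(\mathcal G,Z>k)\le n^22^{-k}$, and

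$$\mathbf E[Z;\mathcal G]\le\mathbf E[Z^2;\mathcal G]=O(\log^2(2n))=O(n).$$

Put $\delta=6Z/\sqrt t$. On $\mathcal G$, each tick in $[s,t]$ changes a register by at most $6/\sqrt t$. Every register therefore stays within $\delta$ of its value in $x(s^-)$ throughout $[s,t]$.

Condition on all tick times and on $x(s^-)$. The uniform marks that decide membership at the nodes' most recent ticks remain independent and uniform. On $\mathcal G\cap\{\delta\le1/4\}$, Lemma 6 applies with $x=x(s^-)$, $x'=x(t)$, and $S=S_t$.

By Markov's inequality for $Z^2$, the complementary event has probability $O(n/t)=O(1/\sqrt t)$. On that event, the expression in Lemma 6 is at least $-O(n)$. Hence

$$\mathbf E\Big[f_t(S_t)+\kappa\sum_i(c_i-x_i(t))\Delta_if_t(S_t)\Big]\ge q\,f_t(C)-O(n/\sqrt t).$$

We integrate over $[n^2,T]$ and apply (11). The interval $[0,n^2]$ contributes error at most $n^2\le n\sqrt T$, which completes the proof. ∎
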